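# Let the Tail Steer: An Exponential Query–Sample Gap for Private Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In moderate dimension, exhaustive private search finds stationary points of non-convex losses more accurately than any known variant of DPSGD. We prove that no black-box method can close this gap efficiently, even if only its final output has to be private. On a class of smooth losses in $\mathbb R^d$, the exponential mechanism needs $\mathrm{poly}(d)$ samples. Every private algorithm with at most $2^{d^{c_*}}$ queries needs $2^{\Omega(d^{c_*})}$ samples, where $c_*>0$ is a constant, although this many queries suffice without privacy. The same construction determines the best polynomial-query accuracy under heavy tails, up to logarithms, in all dimensions from polylogarithmic upward. With $\gamma=\sqrt d/(n\epsilon)$, it is $\gamma^{2/3}$ for bounded gradients, $\gamma^{2(k-1)/(3k-2)}$ for bounded $k$-th moments, and $\gamma^{2/3}\log^{\theta/3}(1/\gamma)$ for sub-Weibull index $\theta$. The logarithmic slack has an exponent independent of $\theta$, so no clipping rule removes the tail index.

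## 1 Introduction

DPSGD [1] clips per-sample gradients and adds noise proportional to the clipping threshold. Heavy tails make both the clipping and the noise more harmful. Sha et al. [21] respond by giving the body and the tail different thresholds. Their non-convex bound is $\gamma^{1/2}$ times logarithmic factors, where
$$\gamma=\frac{\sqrt d}{n\epsilon},$$
and their aim is to weaken the dependence of those factors on the tail index $\theta$.

Judging such a method requires knowing what is achievable. For bounded gradients, variance reduction gives $\gamma^{2/3}$ [3, 23], while the lower bound from mean estimation is only $\gamma$ [3]. Exponential-time methods attain error $\mathrm{poly}(d)/(n\epsilon)$ up to logarithms [16], which is much better when $n$ is large. This leads to our question: *can better clipping, or any other efficient use of gradients, overcome the tail and reach the accuracy of exhaustive private search?*

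We show that it cannot. The hard instance has a body of identical samples that defines the landscape, and a tail whose gradients reveal the way through it. Two obstacles arise in low dimension.

First, the output is too short to record the trajectory, and the algorithm may keep the trajectory secret. We therefore give the visited states random names. Each name encodes, in a way the algorithm cannot read, how much the route depended on one sample.

Second, the route must branch, and branching creates saddle points that are valid outputs. We let a state hold a mixture of several names, and keep the mixture small by a map that fails only at Brouwer fixed points, which are hard to find. One periodic coordinate then converts this process into a smooth loss.

Our contributions are as follows.

- We prove an exponential gap in sample complexity between query-bounded and unrestricted private optimization (Theorem 5.2). To our knowledge, this is the first such separation for stationary points.
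- We determine the polynomial-query rates for bounded, finite-moment and sub-Weibull gradients, down to polylogarithmic dimension (Theorem 5.3).
- We show that a method with two clipping thresholds attains these rates with high probability (Theorem 4.1).

## 2 Related Work

**Heavy tails and clipping.** Private convex optimization with heavy tails is well understood [4, 15]. For non-convex losses, the exponent $2/3$ comes from private variance reduction [3, 20, 23], in the line of SPIDER [12]. Our algorithm is a direct adaptation of these methods. The new part of this paper is the lower bound.

**Lower bounds in optimization.** Chain constructions give tight non-private query bounds [2, 9]. Arora et al. [3] argue informally that $\gamma^{2/3}$ is a barrier for methods that privatize each gradient. Menart and Nikolov [19] prove query bounds for private oracles. Our algorithms see exact gradients and may do anything with them.

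**Tracing and fixed points.** Our tracing statistic follows the fingerprinting method [7, 11] and its interactive form [22]. Hiding a fingerprint from a bounded algorithm goes back to traitor-tracing arguments [10], and a computational barrier for private classification appears in [8]. We use the query hardness of Brouwer's theorem [5, 14]. Fearnley et al. [13] reduce continuous local search to gradient descent by a different method. Our periodic coordinate was suggested by Mather's mapping-torus trick [17].

## 3 Preliminaries

### 3.1 Notations

For a dataset $S=(z_1,\dots,z_n)$ and $w\in\mathbb R^d$, let $L_S(w)=\frac1n\sum_i\ell(w,z_i)$. Norms are Euclidean unless marked. A point is *$\alpha$-stationary* if $\|\nabla L_S(w)\|\le\alpha$. We write $\mathrm{clip}_c(g)=g/\max(1,\|g\|/c)$ and assume $0<\epsilon\le1$.

**Definition 3.1 (Private $q$-Query Algorithm).** A query $(w,i)$ returns the value and all derivatives of $\ell(\cdot,z_i)$ at $w$. A $q$-query algorithm $\mathcal A$ makes at most $q$ adaptive queries, and its computation is otherwise unlimited. It is $(\epsilon,\delta)$-private if, for each fixed loss, all datasets $S,S'$ differing in one sample, and all events $Y$,
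$$\mathbb P(\mathcal A(S)\in Y)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in Y)+\delta .$$
Here $\mathcal A(S)$ is the final output only.

### 3.2 Assumptions

We normalize the gradient scale, the smoothness and the initial gap to one.

**Assumption 3.1 (Gradient Tails).** One of the following holds for all $w$, where $g_i=\nabla\ell(w,z_i)$:

- (B) $\max_i\|g_i\|\le1$;
- (M) $\frac1n\sum_i\|g_i\|^k\le1$, for a given $k\ge2$;
- (W) $\frac1n\sum_i\exp(\|g_i\|^{1/\theta})\le2$, for a given $\theta\ge\frac12$.

**Assumption 3.2 (Smoothness).** Each $\nabla\ell(\cdot,z_i)$ is $1$-Lipschitz.

**Assumption 3.3 (Initial Gap).** $L_S(0)-\inf L_S\le1$.

Up to constants depending on $\theta$, (W) combines the sub-Weibull noise and bounded mean gradient assumed in [21].

## 4 Heavy-tailed Optimization with Two Thresholds

We begin with the rate that our lower bound will match. Table 1 places it among earlier results.

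**Table 1.** Gradient norm for smooth non-convex losses, omitting logarithms whose exponent does not depend on $\theta$.

| Source | Tails | Queries | Upper bound | Lower bound |
|---|---|---|---|---|
| DC-DPSGD [21] | (W) | polynomial | $\gamma^{1/2}\log^{O(\theta)}$ | – |
| Arora et al. [3] | (B) | polynomial | $\gamma^{2/3}$ | $\gamma$ |
| Exponential mechanism | (B) | exponential | $d/(n\epsilon)$ | $\gamma$ |
| This paper | (B) | polynomial | $\gamma^{2/3}$ | matching |
| This paper | (M) | polynomial | $\gamma^{2(k-1)/(3k-2)}$ | matching |
| This paper | (W) | polynomial | $\gamma^{2/3}\log^{\theta/3}(1/\gamma)$ | matching |

**Algorithm 1 (Two-Threshold Clipping).** The inputs are $c\ge1$ and $\alpha\in(0,1]$. Set $w_0=0$ and
$$T_0=\lceil\alpha^{-2}\rceil,\quad T_1=\lceil c/\alpha\rceil,\quad \rho_0=\frac{\epsilon^2}{16\log(e/\delta)},\quad \sigma_1^2=\frac{4c^2\lceil T_0/T_1\rceil}{n^2\rho_0},\quad \sigma_2^2=\frac{4\alpha^2T_0}{n^2\rho_0}.$$
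For $t=0,\dots,T_0-1$:

1. If $T_1$ divides $t$, let $v_t=\frac1n\sum_i\mathrm{clip}_c(\nabla\ell(w_t,z_i))+\mathcal N(0,\sigma_1^2I)$.
2. Otherwise let $v_t=v_{t-1}+\frac1n\sum_i\mathrm{clip}_\alpha(\nabla\ell(w_t,z_i)-\nabla\ell(w_{t-1},z_i))+\mathcal N(0,\sigma_2^2I)$.
3. If $\|v_t\|\le3\alpha$, return $w_t$. Otherwise let $w_{t+1}=w_t-\alpha v_t/\|v_t\|$.

If the loop ends, return $0$.

**Theorem 4.1 (Convergence of Two-Threshold Clipping).** *Algorithm 1 is $(\epsilon,\delta)$-private. For $\zeta\in(0,1)$, put*
$$b(c)=\sup_w\frac1n\sum_i(\|\nabla\ell(w,z_i)\|-c)_+,\qquad \tilde\gamma=\frac{\sqrt{(d+\log(n/\zeta))\log(e/\delta)}}{n\epsilon}.$$
*There is an absolute constant $C_0$ such that, under Assumptions 3.2 and 3.3, if*
$$\alpha\ge2b(c)+C_0\big(c\tilde\gamma+c^{1/3}\tilde\gamma^{2/3}\big),$$
*then the algorithm makes at most $n^3$ queries and returns a $4\alpha$-stationary point with probability at least $1-\zeta$.*

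**Remark 4.1.** The large threshold is used only once every $T_1$ steps. Between those steps, smoothness bounds the gradient differences of all samples, including those in the tail. This is why the leading term contains only $c^{1/3}$.

## 5 Lower Bounds for Query-Bounded Algorithms

### 5.1 A Body–Tail Instance

Both main results follow from one theorem. In it, $T$ is the length of the route and $m$ is the number of tail samples.

**Theorem 5.1 (Body–Tail Lower Bound).** *There is an absolute constant $C$ with the following property. Let $r\ge1$, and let $n,d,q,T,m,\lambda$ be positive integers with $m\le n$ and*
$$\lambda\ge C\log(2ndqT),\qquad d\ge\lambda^C,\qquad \delta\le\frac1{n\lambda^C},\qquad m\le\frac{\sqrt{dT}}{\epsilon\lambda^C}.$$
*For every $(\epsilon,\delta)$-private $q$-query algorithm, there are a $C^\infty$ loss and a dataset of $n-m$ identical body samples and $m$ tail samples such that:*

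1. *Assumption 3.3 holds.*
2. *The body loss has gradient norm at most $1/(4r)$ and Hessian norm at most $1/(4r^2)$.*
3. *Each tail loss minus the body loss has gradient norm at most $n/(4mrT)$ and Hessian norm at most $n/(4mr^2T)$.*
4. *With probability at least $\frac12$, the output $w$ has $\|\nabla L_S(w)\|>1/(\lambda^CrT)$.*

**Remark 5.1.** The quantity $\sqrt{dT}/\epsilon$ is the cost of privately releasing $T$ vectors in $\mathbb R^d$. The theorem imposes this cost on an algorithm that releases one vector, even when $T$ is superpolynomial in $d$.

### 5.2 An Exponential Gap

Let $\mathcal C_K$ be the class of instances that satisfy Assumptions 3.1(B), 3.2 and 3.3, and whose gradient noise obeys $\|\nabla\ell(w,z_i)-\nabla L_S(w)\|\le K$ for all $w$ and $i$.

**Theorem 5.2 (Query–Sample Gap).** *There is a constant $c_*\in(0,1)$ such that the following holds for all large $d$ and all $K\in[2^{-d^{c_*}},1]$. Consider finding a $(K/d)$-stationary point, with probability at least $0.9$, on every instance of $\mathcal C_K$.*

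(i) *A $(1,0)$-private algorithm with unrestricted queries does so with $O(d^2\log(d/K))$ samples.*

(ii) *Every $(1,\frac1{nd})$-private algorithm that does so with at most $2^{d^{c_*}}$ queries needs $n>K^{-1/2}$ samples.*

**Remark 5.2.** For $K=2^{-d^{c_*}/4}$, the two sample sizes are $O(d^3)$ and $2^{d^{c_*}/8}$. Non-private gradient descent uses $O(nd^2/K^2)$ queries, which is within the budget whenever $n\le K^{-1/2}$. So privacy alone and the query bound alone are both affordable, and the exponential cost arises from imposing them together.

### 5.3 Tight Rates under Heavy Tails

In cases (B), (M) and (W) respectively, define
$$R=1,\qquad R=\gamma^{-2/(3k-2)},\qquad R=\big(\tfrac23\log(1/\gamma)\big)^{\theta}.$$

**Theorem 5.3 (Optimal Rates).** *There is an absolute constant $C'$ such that the following holds. Let $\gamma\le1$, and in case (W) let $\gamma$ be below a constant depending on $\theta$. Let $\lambda=\lceil C'\log(2ndq)\rceil$, $d\ge\lambda^{C'}$ and $0<\delta\le n^{-2}$. For every $(\epsilon,\delta)$-private $q$-query algorithm, some instance satisfying Assumptions 3.1–3.3 gives*
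$$\|\nabla L_S(w)\|>\lambda^{-C'}R^{1/3}\gamma^{2/3}$$
*with probability at least $\frac12$. Conversely, $n^3$ queries suffice to achieve $O\big(R^{1/3}\gamma^{2/3}\log\frac n{\delta\zeta}\big)$ with probability $1-\zeta$. In case (W), the implied constant depends on $\theta$.*

**Remark 5.3.** Suppose that $q$ and $1/\delta$ are polynomial in $n$, with $q\ge n^3$, and that $\gamma\le n^{-\Omega(1)}$. The optimal sub-Weibull error is then $\gamma^{2/3}(\log n)^{\theta/3+O(1)}$, where the $O(1)$ does not depend on $\theta$. This covers every way of identifying, reweighting or clipping tail gradients.

## 6 Conclusion

Query-bounded private optimization can need exponentially more samples than private search. With polynomially many queries, two clipping thresholds are optimal up to logarithms under each tail condition considered. These are black-box results, and we have not optimized the logarithmic factors. The exact minimax rate for unrestricted algorithms is not determined here.

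# Appendix

## A Preliminaries

### A.1 Conventions

Fix a nondecreasing $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$ and $s'\le2$. Put $s_{a,b}(t)=s(\frac{t-a}{b-a})$.

In Appendices C and D, $\lambda$ exceeds a large absolute constant. A smooth map is *tame* if it and its first two derivatives are bounded by $\lambda^{O(1)}$. All such exponents are absolute. In particular, they do not depend on $T$ or on the constant $C$ of Theorem 5.1, which is chosen last.

### A.2 Theoretical tools

**Lemma A.1 (Hardness of Brouwer [5], extending [14]).** *There are constants $L_0\ge1$ and $\eta_0,c_0\in(0,1)$ such that the following holds for all large $\lambda$. For every randomized algorithm making at most $2^{c_0\lambda}$ value queries, there is a map $f:[0,1]^\lambda\to[0,1]^\lambda$, $L_0$-Lipschitz in $\ell_\infty$, on which it finds a point $p$ with $\|f(p)-p\|_\infty\le\eta_0$ with probability at most $1/10$.*

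We call such a $p$ a *near-fixed point*. The constant $1/10$ is interchangeable with any other constant success probability, because runs can be repeated and answers checked.

**Lemma A.2 (Gaussian Composition [6]).** *An adaptive sequence of Gaussian mechanisms with sensitivities $\Delta_t$ and variances $\sigma_t^2$ is $(\rho_0+2\sqrt{\rho_0\log(1/\delta)},\delta)$-private whenever $\sum_t\Delta_t^2/(2\sigma_t^2)\le\rho_0$.*

**Lemma A.3 (Exponential Mechanism [18]).** *Given $N$ scores of sensitivity $\Delta$, an $(\epsilon,0)$-private mechanism selects, with probability at least $0.9$, one within $2\Delta\log(10N)/\epsilon$ of the minimum.*

## B Convergence of Two-Threshold Clipping

*Proof of Theorem 4.1.* Step 1 has sensitivity $2c/n$ and runs at most $\lceil T_0/T_1\rceil$ times. Step 2 has sensitivity $2\alpha/n$ and runs at most $T_0$ times. Lemma A.2 gives privacy.

By smoothness, the clipping in Step 2 is inactive. Hence $v_t-\nabla L_S(w_t)$ is a bias of norm at most $b(c)$ plus the noise added since the last Step 1, inclusive. Draw all noise in advance. Each such sum is then Gaussian with coordinate variance at most
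$$\sigma_1^2+T_1\sigma_2^2\le\frac{20(c^2+c/\alpha)}{n^2\rho_0}.$$
Since $\alpha\ge1/n$, we have $T_0\le n^2$, which gives the query bound. By Gaussian concentration and a union bound, with probability $1-\zeta$ all these sums have norm $O(\tilde\gamma(c+\sqrt{c/\alpha}))$. For large $C_0$ this is at most $\alpha/2$, so $\|v_t-\nabla L_S(w_t)\|\le\alpha$ throughout.

On this event, a step that does not return changes $L_S$ by at most $-\alpha\|v_t\|+\alpha^2+\alpha^2/2<-\alpha^2$. Assumption 3.3 rules out $T_0$ such steps. The algorithm therefore returns in Step 3, at a $4\alpha$-stationary point. ∎

## C Construction of One Block

Fix a map $f$ as in Lemma A.1 and a *target* $j\in\{1,\dots,m\}$. Tail samples have indices $0,\dots,m$, where index $0$ is a spare.

### C.1 Names

A *name* is a triple (level, label, nonce) in
$$\mathcal V=\{0,\dots,T\}\times\mathbb Z_{2^{3\lambda}}\times\{1,\dots,2^\lambda\}.$$
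Thus $|\mathcal V|\le2^{5\lambda}$. The root is $(0,0,1)$, and names of level $T$ are *leaves*. Put $D=4000\lambda$ and $\sigma=\lambda^{-2}$. Independently for each name $v$, draw:

- a uniform codeword $e_v\in\{\pm D^{-1/2}\}^D$;
- a uniform phase $\mu_v\in\mathbb R/\mathbb Z$;
- standard Gaussians $\xi_{v,0},\dots,\xi_{v,m}$;
- two uniform nonces, one for each child.

Sample $i$ holds the noisy phase $\mu_{v,i}=\mu_v+\sigma\xi_{v,i}\bmod1$.

Let $g$ be the continuous $1$-periodic function with $g(t)=t$ on $[-0.4,0.4]$ and slope $-4$ on $[0.4,0.6]$. A non-leaf $v$ has children $vb$ for $b\in\{0,1\}$. The child $vb$ has the next level, the nonce drawn for it, and the label of $v$ plus
$$\big\lfloor2^\lambda g(b/2-\mu_v)\,\xi_{v,j}\big\rfloor.\tag{1}$$
For a leaf, set $v0=v1=v$.

Let $\mathcal E$ be the event that $|\langle e_u,e_v\rangle|\le0.1$ for all $u\ne v$ and that all $|\xi_{v,i}|\le\lambda$. Hoeffding's inequality and the Gaussian tail bound give $\mathbb P(\mathcal E^c)\le2^{-2\lambda}$. The rest of this appendix assumes $\mathcal E$.

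For $l=1,2,3$, define
$$B_v^l(x)=1-s_{l/10,(l+1)/10}(\|x-e_v\|).$$
Then $B_v^l>0$ implies $B_v^{l+1}=1$ for $l=1,2$, and bumps of different names have disjoint supports.

An *item* is a vector $te_v$ with $t\in[0,1]$. It *carries* $v$ if $t>0$, and it is *full* if $t=1$. At a point within $0.1$ of an item, $B_u^3$ vanishes unless that item carries $u$.

### C.2 Keeping mixtures small

A state has $\lambda$ slots. We need to insert an extra item smoothly, without adding a slot and without losing every full item.

**Lemma C.1 (Insertion).** *There is a tame map from $(x_0,\dots,x_\lambda)\in(\mathbb R^D)^{\lambda+1}$ to $(x_1',\dots,x_\lambda')\in(\mathbb R^D)^\lambda$, together with a candidate point $p(x_0,\dots,x_\lambda)\in[0,1]^\lambda$ that does not depend on $f$, such that:*

(a) *If the inputs are items, each $x_i'$ is an item. Any name it carries is carried by $x_i$ or $x_0$.*

(b) *If in addition some input is full, then some output is full or $p$ is a near-fixed point.*

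(c) *Near any given input, the map is determined by $\lambda+1$ values of $f$.*

*Proof.* Let $\eta_1=\eta_0/8$. For $u\in\mathbb R^\lambda$, let $p(u)$ be the coordinatewise projection of $4u+\frac12\mathbf 1$ onto $[0,1]^\lambda$. The map $\hat f(u)=\frac14(f(p(u))-\frac12\mathbf1)$ is $L_0$-Lipschitz and takes values in $[-\frac18,\frac18]^\lambda$.

We first smooth $\hat f$ along Kuhn's triangulation. Take a tame $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$, equal to $1$ on $|t|\le1-\frac1{\lambda+1}$. For $z\in\mathbb Z^\lambda$ and $y\in\mathbb R^\lambda$, with $z_0=y_0=0$, put
$$\phi_z(y)=\prod_{0\le i<i'\le\lambda}\chi\big((y_i-z_i)-(y_{i'}-z_{i'})\big).$$
If $y$ is in the support of $\phi_z$, then all the $y_i-z_i$ lie in one interval $[-t,1-t)$ with $t\in[0,1)$. So $z=\lfloor y+t\mathbf1\rfloor$, which leaves at most $\lambda+1$ possibilities. Also, the points $y_0,\dots,y_\lambda$ leave a gap of length at least $\frac1{\lambda+1}$ in $\mathbb R/\mathbb Z$. Cutting the circle there gives a $z$ with $\phi_z(y)=1$.

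With $M_0=L_0/\eta_1$, the map
$$\tilde f(u)=\frac{\sum_z\phi_z(M_0u)\hat f(z/M_0)}{\sum_z\phi_z(M_0u)}$$
is therefore tame and locally determined by $\lambda+1$ values of $f$. It satisfies $\|\tilde f\|_\infty\le\frac18$ and $\|\tilde f-\hat f\|_\infty\le\eta_1$.

Now put $b_i=s_{1/2,1}(\|x_i\|)$, $u=(b_i-b_0)_{i=1}^\lambda$, $p=p(u)$ and $\hat x_i=s_{1/4,1/2}(\|x_i\|)\,x_i/\|x_i\|$. Define
$$Y=u-\tilde f(u)\prod_{i=1}^\lambda\big(1-s_{1/4,1/2}(|u_i|)\big),\qquad Y_0=0,\qquad \pi_i=\prod_{i'=0}^\lambda s_{-\eta_1,0}(Y_i-Y_{i'}),$$
$$x_i'=s_{1/2,1}(\pi_i)\,\hat x_i+\big(1-s_{0,1/2}(\pi_i)\big)\pi_0\,\hat x_0 .$$
This map is tame and satisfies (c). At most one of the two terms is nonzero, which gives (a).

For (b), suppose first that $\|Y\|_\infty<\eta_1$. Then $\|u\|_\infty<\frac14$, so $Y=u-\tilde f(u)$ and $\|u-\hat f(u)\|_\infty<2\eta_1$. Projection is nonexpansive, so $\|p-f(p)\|_\infty<\eta_0$.

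Otherwise, let $i^+$ and $i^-$ maximize and minimize $Y_i$ over $0\le i\le\lambda$. Then $\pi_{i^+}=1$ and $\pi_{i^-}=0$. We claim that $b_{i^+}>0$, so that $\hat x_{i^+}$ is full. This is clear if no $b_i$ vanishes. If one does, then $\|u\|_\infty\ge\frac12$ because $\max_ib_i=1$. In that case $Y=u$ and $b_{i^+}=1$. Finally, $x'_{i^+}$ is full if $i^+\ge1$, and $x'_{i^-}=\hat x_0$ is full if $i^+=0$. ∎

### C.3 A descent process

The state is $x=(x_1,\dots,x_\lambda)\in(\mathbb R^D)^\lambda$. An advice register $a=(a_0,a_1)\in(\mathbb R^D)^2$ is meant to hold the children of the name in slot 1.

Fix a smooth $1$-periodic $\omega:\mathbb R\to[0,1]$ that equals $1$ within distance $1/4$ of $\mathbb Z$ and vanishes at distance $0.3$ or more. The advice of sample $i$ is
$$A_i(x)=\Big(\sum_vB_v^3(x_1)\,\omega(\mu_{v,i}-b/2)\,e_{vb}\Big)_{b=0,1}.$$
These maps are tame, $\|A_i\|\le\sqrt2$, and $\|A_i-A_{i'}\|=O(1/\lambda)\le0.01$.

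Let $R_0=\sqrt\lambda+1$ and
$$N(x)=\big(1-s(\|x\|-R_0)\big)\sum_{i,v}B_v^1(x_i).$$
Define four items:
$$\begin{aligned}
\iota_b&=\textstyle\sum_vB_v^2(x_1)B_{vb}^2(a_b)\,e_{vb}\qquad(b=0,1),\\
\iota_2&=\textstyle\sum_vB_v^2(x_1)\big(1-B_{v0}^1(a_0)\big)\big(1-B_{v1}^1(a_1)\big)\,e_v,\\
\iota_3&=\big(1-s_{0,1/2}(N(x))\big)\,e_{\rm root}.
\end{aligned}$$
The first two advance to a child. The third keeps the old name if the advice is wrong. The fourth restarts an unreadable state.

Write $\bar x_i=\sum_vB_v^2(x_i)e_v$. Starting from $(\bar x_2,\dots,\bar x_\lambda,0)$, insert $\iota_0,\iota_1,\iota_2,\iota_3$ in turn by Lemma C.1. Call the result $\psi(x,a)$. This map is tame and $\|\psi\|\le\sqrt\lambda$.

Call $(x,a)$ *regular* if none of the four candidate points is a near-fixed point. Say that $x$ *shows a leaf* if one of its slots is within $0.2$ of a leaf's codeword.

To measure progress, give a name of level $t<T$ in slot $i$ the rank $\mathrm{rk}(v,i)=\lambda(T-1-t)+i$. Leaves have rank $0$. Define
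$$P(x)=\sum_{l=1}^{\lambda T+1}s\Big(1-s_{1/2,1}(N(x))+\sum_{\mathrm{rk}(v,i)\ge l}B_v^3(x_i)\Big).$$
To handle distant states, let $V(t)=\int_0^ts(t'-R_0)\,dt'$ and $\chi_0=s(\|x\|-R_0-3)$, and put
$$\Phi(x)=P(x)+V(\|x\|),\qquad h(x,a)=(1-\chi_0)(\psi(x,a)-x)-2\chi_0\frac{x}{\|x\|}.$$
Then $h$ is tame and $\|h\|\le H:=2\sqrt\lambda+5$. Also $\Phi\ge0$ and $\Phi(0)\le\lambda T+1$. Since the bumps have disjoint supports, the first two derivatives of $\Phi$ are at most $T\lambda^{O(1)}$.

**Lemma C.2 (Descent).** *Let $(x,a)$ be regular and $\|x'-x-h(x,a)\|\le0.1$. Then $\Phi(x')\le\Phi(x)+\lambda-1$. If moreover $x$ shows no leaf and $\|a-A_i(x)\|\le0.1$ for some $i$, then $\Phi(x')\le\Phi(x)-1$.*

*Proof.* If $\|x\|\ge R_0+3$, then $N(x)=0$, so $P(x)$ has its maximum value. Also $\|x'\|\le\|x\|-1.9$, so $V$ drops by at least $1$. Both claims follow.

Now let $\|x\|<R_0+3$, so that $x+h=\psi$. One of the items entering $\psi$ is full:

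- If $N(x)=0$, then $\iota_3$ is full.
- Otherwise $B_v^2(x_i)=1$ for some $v$ and $i$. If $i\ge2$, then $\bar x_i$ is full.
- If $i=1$, then either some $B_{vb}^1(a_b)>0$ and $\iota_b$ is full, or $\iota_2$ is full.

By Lemma C.1(b), $\psi$ has a full slot. Hence $N(x')\ge1$ and $V(\|x'\|)=0$, and $P(x')$ is at most the largest rank carried by $\psi$.

Let $\rho=\lambda T+1$ if $N(x)<\frac12$, and let $\rho=\max\{\mathrm{rk}(v,i):B_v^2(x_i)>0\}$ otherwise. Then $P(x)\ge\rho$. In the first case every rank is at most $\rho-1$, and we are done.

In the second case $\iota_3=0$. By Lemma C.1(a), each name in $\psi$ has one of three origins:

- It moved from slot $i+1$ to slot $i$. Its rank is at most $\max(\rho-1,0)$.
- It is a child of the name in slot 1. Its rank, in any slot, is at most $\max(\rho-1,0)$.
- It came from $\iota_2$. Its rank is at most $\rho+\lambda-1$.

This proves the first claim. For the second, $\rho\ge1$ because $x$ shows no leaf. If $B_v^2(x_1)>0$, then $B_v^3(x_1)=1$, and $\omega(\mu_{v,i}-b/2)=1$ for some $b$. For this $b$ we get $B_{vb}^1(a_b)=1$. So $\iota_2=0$, and the third origin does not occur. ∎

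### C.4 From the process to a smooth function

Add a register $y\in(\mathbb R^D)^\lambda$ and a clock $\varphi\in\mathbb R$. Put
$$U(y)=\sqrt{1+\|y\|^2}-1,\qquad W(y)=s_{0.05,0.1}(\|y\|),\qquad \mathrm{sat}(y)=\big(1-s(\|y\|-H-1)\big)y.$$
With $M=\lambda T+H+4$ and $\nu=1/(10(H+2))$, let
$$Q_t(y,a)=\nu\big(U(y)+U(a)\big)+t\big(MW(y)+\lambda W(a)\big).$$
For an advice map $A$ and $t\in[0,1]$, define
$$\begin{aligned}
G_t^1&=\Phi(x)+Q_1\big(y-th(x,a),\,a-tA(x)\big),\\
G_t^3&=\Phi\big(x+(1-t)\,\mathrm{sat}(y)\big)+Q_t(y,a),\\
G_t^2&=(1-t)G_1^1+tG_0^3 .
\end{aligned}$$
The paths $G^1,G^2,G^3$ form a closed loop, because $G_1^3=G_0^1$. For $l=1,2,3$ and $\varphi\in[l-1,l]$, set
$$F(x,y,a,\varphi)=G^l_{s(\varphi-l+1)}+\tfrac14\big(3s(\varphi-1)-\varphi\big),$$
and extend $F$ with period $3$ in $\varphi$. All derivatives of $s$ vanish at $0$ and $1$, so $F$ is $C^\infty$.

Write $F_i$ for $F$ with $A=A_i$, and $F_{\rm body}$ for $F$ with $A=0$. For a nonempty set $I$ of tail indices, let $F_I$ be the average of the $F_i$ over $I$.

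**Lemma C.3 (Block Properties).** *There is $\Lambda=\lambda^{O(1)}$ such that:*

(a) *The block dimension $d_0=2\lambda D+2D+1$ is at most $\Lambda$, and $F_I(0)-\inf F_I\le\Lambda T$.*

(b) *The gradient and Hessian of $F_{\rm body}$ have norm at most $\Lambda T$. Those of $F_i-F_{\rm body}$ have norm at most $\Lambda$.*

(c) *If $\|\nabla F_I(x,y,a,\varphi)\|\le1/\Lambda$ and $(x,a)$ is regular, then $x$ shows a leaf.*

*Proof.* We have $F_I\ge-\frac34$ and $F_I(0)=\Phi(0)$, which gives (a).

The bounds for $F_{\rm body}$ follow from the chain rule and $|G_0^3-G_1^1|\le2M+\lambda+1$. In phase 1,
$$F_i-F_{\rm body}=(\nu U+\lambda W)(a-tA_i)-(\nu U+\lambda W)(a),$$
which is tame. In phase 2 the difference is $(1-t)$ times this expression evaluated at $1$, and in phase 3 it is zero. This gives (b).

For (c), suppose that $\|\nabla F_I\|\le\tau=1/\Lambda$, that $(x,a)$ is regular, and that $x$ shows no leaf. We show that $\partial_\varphi F_I\le-\frac18$, a contradiction. Below, $G^l$ is averaged over $I$.

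*Phase 1.* Let $b_i=a-tA_i(x)$, and let $\Gamma$ be the average of $\nabla(\nu U+\lambda W)(b_i)$. The chain rule gives
$$\Gamma=\nabla_aF_I+t(\partial_ah)^\top\nabla_yF_I,$$
so $\|\Gamma\|\le\lambda^{O(1)}\tau$.

Suppose some $b_{i_0}$ has norm at least $0.03$. Every $b_i$ is within $0.01$ of it, and so has norm at least $0.02$ and cosine at least $\frac12$ with it. Each term of $\Gamma$ is a positive multiple of $b_i$ with norm at least $\nu/100$. Thus $\|\Gamma\|\ge\nu/200$, which is impossible for large $\Lambda$.

Hence all $\|b_i\|\le0.04$, where $W$ is flat. It follows that $|\partial_tG^1|\le H\tau+0.06\nu\le\frac1{16}$, and $\partial_\varphi F_I\le\frac2{16}-\frac14$.

*Phase 3.* Here $\nabla_xF_I=\nabla\Phi(x+(1-t)\,\mathrm{sat}(y))$. By the chain rule, both $\nabla(\nu U+tMW)(y)$ and $\nabla(\nu U+t\lambda W)(a)$ have norm at most $\lambda^{O(1)}\tau$. The functions $U$ and $W$ are radially nondecreasing, so for large $\Lambda$ this forces $\|y\|,\|a\|\le0.05$. Thus $W(y)=W(a)=0$ and
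$$|\partial_tG^3|=|\langle\nabla_xF_I,\mathrm{sat}(y)\rangle|\le\tau.$$
Again $\partial_\varphi F_I\le-\frac18$.

*Phase 2.* Since $U$ is $1$-Lipschitz, the choice of $\nu$ gives
$$\partial_tG^2\le\Phi(x+\mathrm{sat}(y))-\Phi(x)-MW(y-h)-\frac\lambda{|I|}\sum_{i\in I}W(a-A_i)+0.1 .$$
We claim that this is at most $-0.9$.

If $\|y-h\|\ge0.1$, then $W(y-h)=1$, while $\Phi$ increases by at most $M-1$. Otherwise $\mathrm{sat}(y)=y$, and Lemma C.2 applies to $x'=x+y$. If $\|a-A_i\|\ge0.1$ for all $i\in I$, then every $W(a-A_i)=1$ and we use its first claim. If not, we use its second claim.

Therefore $\partial_\varphi F_I=s'(\varphi-1)(\partial_tG^2+\frac34)-\frac14\le-\frac14$. ∎

## D Proof of the Body–Tail Lower Bound

### D.1 The instance

Take $J=\lfloor d/d_0\rfloor\ge d/(2\Lambda)$ independent blocks with the same $f$ and $j$. From now on, $\mathcal E$ means that this event holds in every block. Let $w_\kappa$ denote the coordinates of block $\kappa$, and define
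$$\ell(w,{\rm body})=\frac1{4\Lambda TJ}\sum_{\kappa}F^\kappa_{\rm body}\Big(\frac{\sqrt J\,w_\kappa}r\Big),$$
$$\ell(w,i)=\ell(w,{\rm body})+\frac nm\cdot\frac1{4\Lambda TJ}\sum_\kappa(F_i^\kappa-F^\kappa_{\rm body})\Big(\frac{\sqrt J\,w_\kappa}r\Big).$$
For $|I|=m$, let $S_I$ consist of the tail samples in $I$ and $n-m$ body samples. On $\mathcal E$, Lemma C.3 gives properties 1–3 of Theorem 5.1 for every $S_I$. Moreover,
$$\|\nabla L_{S_I}(w)\|^2=\frac1{(4\Lambda Tr)^2}\cdot\frac1J\sum_\kappa\|\nabla F_I^\kappa\|^2 .$$
By Markov's inequality,
$$\|\nabla L_{S_I}(w)\|\le\frac1{8\Lambda^2Tr}\quad\Longrightarrow\quad\|\nabla F_I^\kappa\|\le\frac1\Lambda\ \text{ in at least }\tfrac34J\text{ blocks}.\tag{2}$$

### D.2 Labels are invisible

The *real experiment* draws the blocks and runs the algorithm on $S_I$. We treat its output as one final query.

The *ideal experiment* replaces the names of each block by the nodes of a complete binary tree of depth $T$. Nodes have independent codewords, phases and Gaussians, and no labels. A simulator keeps a set of *known* nodes, initially the roots. It handles a query as follows.

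1. In each block, if $x_1$ is within $\frac12$ of the codeword of a known, unopened non-leaf $v$, it *opens* one such $v$. This reads $\mu_{v,i}$ for $i\in I$. The child $vb$ becomes known if $\omega(\mu_{v,i}-b/2)>0$ for some $i\in I$.
2. It evaluates the formulas of Appendix C, with the bumps of unknown nodes set to zero.

The ideal experiment does not involve $j$.

**Lemma D.1 (Coupling).** *The two experiments can be coupled so that, outside an event of probability $\eta\le2^{-\lambda/2}$:*

- *$\mathcal E$ holds, and the queries, answers and candidate points agree;*
- *known nodes correspond to distinct names with the same attributes, whose labels are the sums of (1) along their paths;*
- *every leaf shown by the output is known.*

*Proof.* Run the simulator on the real names, revealing attributes only when needed. Opening $v$ reveals its phase, its Gaussians and the nonces of its children. A codeword is revealed when its name becomes known. As long as all generated names are distinct, the revealed attributes are fresh and independent. After a repeat, continue with fresh attributes. This run has exactly the ideal law.

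At most $2q+3$ names are generated per block, and each new nonce is uniform. A repeat therefore has probability at most $J(2q+3)^22^{-\lambda}$.

A query evaluates bumps at no more than $2\lambda+2$ points per block. These are the slots of $x$, the slots of the argument of $\Phi$ in $G^3$, and $a_0,a_1$. Call it a *guess* if one of them is within $\frac12$ of the codeword of a name that was unknown before the query. Until a repeat occurs, that codeword is independent of the query. A guess requires cosine at least $\sqrt3/2$. By Hoeffding's inequality, a guess before any repeat has probability at most
$$(q+1)J(2\lambda+2)\,|\mathcal V|\,e^{-3D/8}.$$

Suppose that $\mathcal E$ holds and there are no repeats or guesses. Then every omitted bump vanishes near the query, and every child with a nonzero coefficient in some $A_i$, $i\in I$, is known. The simulator's answers are therefore exact. For large $C$, the failure probabilities sum to at most $2^{-\lambda/2}$. ∎

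### D.3 Tracing

Consider the ideal experiment. In each block whose output shows a known leaf, select the one in the first such slot, breaking ties by a fixed rule. Let $\mathcal P$ be the set of edges $(v,b)$ on the paths to the selected leaves. For each tail index $i$, put
$$Z_i=\sum_{(v,b)\in\mathcal P}g(b/2-\mu_v)\,\xi_{v,i}.$$

**Lemma D.2 (Fingerprinting on a Tree).** *If $i\notin I$, then $\mathbb EZ_i=0$ and $\mathbb E|Z_i|\le\sqrt{JT}$. Also,*
$$\sum_{i\in I}\mathbb EZ_i\ge\sigma\big(\mathbb E|\mathcal P|-5JT\eta\big).$$

*Proof.* For $i\notin I$, the $\xi_{v,i}$ are independent of $\mathcal P$ and the phases. Conditionally on those, $Z_i$ is a centered Gaussian with variance at most $JT$.

For the second claim, let $\bar\xi_v=\frac1m\sum_{i\in I}\xi_{v,i}$ and $\bar\mu_v=\mu_v+\sigma\bar\xi_v\bmod1$. Let $\mathcal G$ be generated by the algorithm's coins, all codewords, all $\bar\mu_v$, and all residuals $\xi_{v,i}-\bar\xi_v$ with $i\in I$. These determine the entire run, including $\mathcal P$.

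A Gaussian sample mean is independent of its residuals, and $\mu_v$ is uniform on the circle. Hence $\bar\xi_v\sim\mathcal N(0,1/m)$ is independent of $\mathcal G$. Gaussian integration by parts gives
$$\mathbb E\big[m\bar\xi_v\,g(b/2-\bar\mu_v+\sigma\bar\xi_v)\,\big|\,\mathcal G\big]=\sigma\,\mathbb E\big[g'(b/2-\mu_v)\,\big|\,\mathcal G\big].$$
Summing over $\mathcal P$,
$$\sum_{i\in I}\mathbb EZ_i=\sigma\,\mathbb E\sum_{(v,b)\in\mathcal P}g'(b/2-\mu_v).$$
If $(v,b)\in\mathcal P$, then $vb$ is known, so some $\mu_{v,i}$ is within $0.3$ of $b/2$ on the circle. When the coupling succeeds, $|\sigma\xi_{v,i}|\le0.1$, and so $g'(b/2-\mu_v)=1$. In all cases $g'\ge-4$. ∎

### D.4 Completing the proof

*Proof of Theorem 5.1.* Take $C$ large enough that $\lambda^C\ge8\Lambda^2$. Suppose the theorem fails for some algorithm. Then, on every instance with properties 1–3, the premise of (2) holds with probability greater than $\frac12$. Let $I=\{1,\dots,m\}$.

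*Choosing $f$.* Run the ideal experiment and test the $4J$ candidate points of its output. By Lemma C.1(c), this takes at most $4J(\lambda+2)(q+1)\le2^{c_0\lambda}$ queries to $f$. By Lemma A.1, we can fix $f$ so that all blocks of the output are regular with probability at least $0.9$.

*Choosing $j$.* Apply Lemma D.1 with any target. By (2) and Lemma C.3(c),
$$\mathbb E|\mathcal P|\ge(0.4-\eta)\cdot\tfrac34JT\ge JT/4.$$
Lemma D.2 then gives an index $j\in I$ with
$$\mathbb EZ_j\ge\frac{\sigma JT}{5m}.\tag{3}$$
Use this index as the target. This does not change the ideal experiment. Let $S=S_I$, and let $S'$ be $S$ with sample $j$ replaced by sample $0$.

*Reading the fingerprint.* Given $w$, take the first leaf shown in each block, if there is one. Read its label as an integer in $[-2^{3\lambda-1},2^{3\lambda-1})$. Sum these labels, divide by $2^\lambda$, and truncate to $[-\lambda JT,\lambda JT]$. Call the result $\hat Z(w)$. For fixed blocks, it is a function of the output alone.

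When the coupling succeeds, no wraparound or truncation occurs, and $|\hat Z-Z_j|\le JT2^{-\lambda}$. At most $J(q+1)$ nodes are opened, each with fresh Gaussians, so $\mathbb EZ_j^2\le(JT)^2J(q+1)$. By Cauchy–Schwarz, on either dataset,
$$\mathbb E|\hat Z-Z_j|\le JT\Big(2^{-\lambda}+\lambda\eta+\sqrt{J(q+1)\eta}\Big)\le\frac\sigma{200n}\tag{4}$$
for large $C$.

*Applying privacy.* Fix blocks in $\mathcal E$ and apply privacy to the positive and negative parts of $\hat Z$, using $e^\epsilon-1\le2\epsilon$. Averaging over the blocks gives
$$\mathbb E_S\hat Z\le\mathbb E_{S'}\hat Z+2\epsilon\,\mathbb E_{S'}|\hat Z|+2(\delta+\eta)\lambda JT .$$
Combine this with (3), (4) and the first part of Lemma D.2:
$$\frac{\sigma JT}{5m}\le2\epsilon\sqrt{JT}+2\delta\lambda JT+\frac\sigma{20n}.$$
Each of the last two terms is at most $\sigma JT/(20m)$. Hence
$$m\ge\frac{\sigma\sqrt{JT}}{20\epsilon}\ge\frac{\sqrt{dT}}{20\lambda^2\sqrt{2\Lambda}\,\epsilon},$$
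which contradicts the hypothesis on $m$ when $C$ is large. ∎

## E The Gap and the Optimal Rates

*Proof of Theorem 5.2.* (i) Let $\alpha=K/d$. A unit step of gradient descent decreases $L_S$ by at least $\|\nabla L_S\|^2/2$. Starting from $0$, it therefore reaches an $(\alpha/4)$-stationary point within distance $8/\alpha$. Fix an $(\alpha/4)$-net of that ball with at most $(1+64/\alpha^2)^d$ points. By smoothness, the net contains an $(\alpha/2)$-stationary point.

Give $w$ the score $\|\frac1n\sum_i\mathrm{clip}_{4K}(\nabla\ell(w,z_i))\|$, which has sensitivity $8K/n$ on all datasets. On $\mathcal C_K$ there are two cases:

- If $\|\nabla L_S(w)\|\le3K$, nothing is clipped, and the score equals $\|\nabla L_S(w)\|$.
- Otherwise each clipped gradient has norm at least $2K$ and cosine at least $\sqrt{8/9}$ with $\nabla L_S(w)$. The score then exceeds $K$.

So every point with score at most $\alpha$ is $\alpha$-stationary, and the minimum score is at most $\alpha/2$. Lemma A.3 finds a point with score at most $\alpha$ from $O(Kd\log(1/\alpha)/\alpha)=O(d^2\log(d/K))$ samples.

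(ii) Suppose $n\le K^{-1/2}$. Let $c_*=1/(4C)$, and apply Theorem 5.1 with
$$m=n,\qquad r=1,\qquad T=\lceil1/K\rceil,\qquad\lambda=\lfloor d^{1/(2C)}\rfloor .$$
Its hypotheses hold for large $d$, since $\lambda^C\le\sqrt d$ and $\log(2ndqT)=O(d^{c_*})$. Every sample gradient is within $K/4$ of the body gradient, so properties 1–3 place the instance in $\mathcal C_K$. With probability at least $\frac12$, the output has gradient norm greater than $K/(2\sqrt d)\ge K/d$. ∎

*Proof of Theorem 5.3.* Take $C'=3C$. In all three cases $1\le R\le\gamma^{-1/2}$. Set
$$p=(\gamma/R)^{2/3},\qquad m=\lfloor pn\lambda^{-C}\rfloor,\qquad T=\Big\lceil\frac n{mR^2}\Big\rceil,\qquad r=R .$$
Since $pn\ge\gamma n\ge\sqrt d\ge\lambda^C$, we have $m\ge1$, $T\le n$ and $\delta\le1/(n\lambda^C)$. Also
$$m^3\le\frac{n^3\gamma^2}{R^2\lambda^{3C}}=\frac{nd}{R^2\epsilon^2\lambda^{3C}},$$
so $m^2\le dT/(\epsilon^2\lambda^{3C})$. Theorem 5.1 therefore applies.

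All losses in its instance are $1$-smooth. Body gradients have norm at most $1/(4R)$, tail gradients have norm at most $R/2$, and the tail fraction is at most $p/2$. We check Assumption 3.1:

- (B) holds because $R=1$.
- (M) holds because $pR^k=1$.
- For (W), the tail contributes at most $\frac12\gamma^{2/3}e^{R^{1/\theta}}=\frac12$. The body contributes at most $e^{R^{-1/\theta}}$, which is at most $\frac32$ for small $\gamma$.

Since $pR^2\le1$, we have $T\le2n/(mR^2)\le4\lambda^C/(pR^2)$. With probability at least $\frac12$, the error thus exceeds
$$\frac{pR}{4\lambda^{2C}}\ge\lambda^{-C'}R^{1/3}\gamma^{2/3}.$$

For the upper bound, apply Theorem 4.1 with the following thresholds:

- In case (B), $c=1$ gives $b(c)=0$.
- In case (M), $c=R$ gives $b(c)\le R^{1-k}=R^{1/3}\gamma^{2/3}$.
- In case (W), $c=3^\theta R$ gives $b(c)\le2\sup_{t\ge c}te^{-t^{1/\theta}}\le\gamma$ for small $\gamma$.

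The claimed rate follows from $R\gamma\le R^{1/3}\gamma^{2/3}$ and $\tilde\gamma=O(\gamma\log\frac n{\delta\zeta})$. If the resulting $\alpha$ exceeds $1$, output $0$, whose gradient norm is at most $\sqrt2$. ∎
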